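# A Fully Dynamic Spectral Clustering Oracle for Well-Clustered Point Sets with Subpolynomial Update Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering of $n$ points in $\mathbb R^d$ forms the complete graph with Gaussian weights and reads the clusters off the bottom eigenvectors of its normalised Laplacian. Laenen, Macgregor and Sun maintain a sparse version of this graph under insertions, in time $n^{1/4+o(1)}$ per point. We give an oracle for the eigenvectors and clusters that supports both insertions and deletions in expected amortised time $d\cdot n^{o(1)}$. A query takes time $O(dn^{1/4})$. It returns the cluster label of a point, or its spectral embedding up to a common orthogonal transformation and any constant additive error.

These guarantees hold for oblivious update sequences, whenever the points form a constant number $k$ of clusters of comparable volume, with $\lambda_{k+1}\ge n^{-o(1)}$ and conductances $o(\lambda_{k+1})$. The labels are then correct on all but an $o(1)$ fraction of the volume. We also show that storing all labels explicitly on such inputs requires $\Omega(\sqrt n/\log n)$ time per update.

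## 1 Introduction

Given a set $X$ of $n$ points in $\mathbb R^d$, its *similarity graph* joins every two points by an edge of weight $K(x,y)\triangleq\exp(-\|x-y\|^2)$. Spectral clustering embeds $X$ into $\mathbb R^k$ using $k$ eigenvectors of this graph and groups the embedded points (Ng et al., 2001; von Luxburg, 2007). In high dimensions, fast implementations make kernel density estimation (KDE) queries for every point, and each query costs a polynomial in $n$.

Laenen, Macgregor and Sun (2025) brought this approach to the dynamic setting. They maintain a cluster-preserving sparsifier in expected amortised time $n^{1/4+o(1)}$ per inserted point, and clusters are obtained by running a static algorithm on the sparsifier. Their work leaves two questions. Can points also be deleted? And must every update pay for a KDE query, if the goal is to know the clusters?

We show that, for well-clustered data, deletions can be supported and the KDE cost can be removed from the updates.

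- We give a fully dynamic oracle for the spectral embedding of the exact similarity graph, accurate at *every* point (Theorem 3.1). Suppose that $\lambda_{k+1}$ and the volume fraction of each cluster are at least $n^{-o(1)}$, and that the conductances are $o(\lambda_{k+1})$. Then the expected amortised update time is $dn^{o(1)}$ and the query time is $O(dn^{1/4})$.
- Under a slightly stronger gap condition, the oracle returns cluster labels within the same bounds (Theorem 4.1).
- Access through queries is necessary, since $O(\sqrt n\log n)$ updates can force a constant fraction of the labels to change (Proposition 4.2).

The update sequence must be oblivious. The cluster structure is needed only at the time of a query, and the data may be arbitrary in between. Unlike Laenen et al., we do not maintain an explicit graph, and our bounds depend polynomially on the imbalance of the clusters.

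Our algorithm sorts edges by their *class*, which is roughly $\deg(x)\deg(y)/K(x,y)$. Let $V$ be the total weight of the graph. Since $K$ is positive semidefinite, no point carries more than $\sqrt a$ weight on edges of class at most $a$. Random walks along such edges therefore stay valid for about $V/\sqrt a$ insertions. On the other hand, two suitably coupled walks whose last edges have class $a$ collide with probability about $a/V$. So the classes that change quickly need few stored walks. We keep a separate store of walks for each class and refresh it at its own rate. Splitting every path at its edge of highest class shows that the stores together miss none of the bottom $k$ eigenvectors.

**Related Work.** Charikar et al. (2020) solve Gaussian KDE with query exponent $1/4$, and with exponent $0.173$ by data-dependent hashing. Bakshi et al. (2023) and Macgregor & Sun (2023) use KDE to sample from and sparsify static similarity graphs. Deng et al. (2022) maintain sparsifiers for smooth kernels under point replacements. Laenen & Sun (2024) study spectral clustering under edge insertions, whereas one point update changes $n$ edges.

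Clustering oracles for static bounded-degree graphs count collisions of random walks (Czumaj et al., 2015; Gluch et al., 2021; Kapralov et al., 2026). They need about $\sqrt n$ walks without preprocessing, or $n^{3/4}$ stored walks to answer a query with $n^{1/4}$ walks. By Proposition 4.2, such a store can be out of date after $\widetilde O(\sqrt n)$ updates, so combining these oracles with KDE does not give our bounds. Stored walks also appear in dynamic graph algorithms under edge updates (Bahmani et al., 2010; Peng et al., 2026).

Several of our tools are known, and we prove the versions we need.

- Lemma 2.1 uses the asymmetric filters of Andoni et al. (2017) and Christiani (2017). Their application to KDE appears, with a better exponent than ours, in the manuscript *Faster Kernel Density Estimation via Hashing Based Time–Space Tradeoffs*, which we cite from memory.
- Lemma 2.3 adapts the structure theorem of Peng et al. (2017) and the entrywise eigenvector bound of Gluch et al. (2021).
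- Estimation by exponential clocks goes back to Cohen (1997), and Zhang (2026) uses it for Gaussian kernel sums.
- Backurs et al. (2021) use positive semidefiniteness to limit the influence of single points on the sum of a kernel matrix.

## 2 Preliminaries

Section 2.1 states the hashing result that we use, Section 2.2 defines the objects to be maintained, and Section 2.3 fixes the model. Throughout, $n$ is a power of two with $n\ge|X|$, and $J\triangleq\log n$.

### 2.1 Locality Sensitive Filters

Let $r(\xi)\triangleq\xi(1-3\xi/4)^2$. Set $c_j\triangleq n^{r(j/J)}$ for $1\le j\le J$, and $c_{J+1}\triangleq1$.

**Lemma 2.1.** *There is $\vartheta=n^{o(1)}$ such that, for each $j\in[J+1]$, there are random set-valued functions $\mathcal Q,\mathcal U$ on $\mathbb R^d$ satisfying the following for all $x,y$:*

1. *$\mathbb E|\mathcal Q(x)|\le\vartheta c_j$ and $\mathbb E|\mathcal U(y)|\le\vartheta2^j$.*
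2. *$\mathbb P[\mathcal Q(x)\cap\mathcal U(y)\ne\emptyset]\ge1/\vartheta$ if $K(x,y)\ge2^{-j}$ or $j=J+1$.*
3. *$\mathbb E|\mathcal Q(x)\cap\mathcal U(y)|\le\vartheta c_j\min\{1,\,2^j(K(x,y)+1/n)\}$.*

*Drawing the functions takes time $dn^{o(1)}$. Listing a set takes time $dn^{o(1)}$ plus $n^{o(1)}$ per element.*

For $a\in[1,\infty]$, let $c(a)\triangleq\max\{c_j: j\le\min(1+\log a,J+1)\}$. The function $r$ has maximum $16/81$ on $[0,1]$, attained at $4/9$. For $\xi\ge2/5$ this gives $r(\xi)\le\xi/2$. For $\xi\le2/5$ we have $r(\xi)-\xi/2\le\xi/2-5\xi^2/4\le1/20$. Hence
$$c(a)\le n^{16/81}\qquad\text{and}\qquad c(a)\le\sqrt{2a}\;n^{1/20}.\tag{2.1}$$

### 2.2 Similarity Graphs

As in Laenen et al. (2025), every point has kernel density at least one. For us this holds because the graph includes the self-loops $K(x,x)=1$. For a point set $Y$, let
$$\deg_Y(x)\triangleq\sum_{y\in Y}K(x,y),\qquad V(Y)\triangleq\sum_{x\in Y}\deg_Y(x),\qquad\pi_Y(x)\triangleq\frac{\deg_Y(x)}{V(Y)}.$$
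We write $\deg$, $V$ and $\pi$ when $Y=X$. Inner products and norms of functions on $X$ are those of $L^2(\pi)$. The conductance of $S\subset X$ is
$$\Phi(S)\triangleq\frac{\sum_{x\in S,\,y\notin S}K(x,y)}{\pi(S)V}.$$

The random walk matrix $P(x,y)\triangleq K(x,y)/\deg(x)$ is self-adjoint. Its eigenvalues lie in $[0,1]$, because $K$ is positive semidefinite. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $I-P$, which are those of the normalised Laplacian, and let $f_1,f_2,\ldots$ be corresponding orthonormal eigenfunctions. The *spectral embedding* is $\mathbf f(x)\triangleq(f_1(x),\ldots,f_k(x))$. We write $\mathcal F$ for the span of $f_1,\ldots,f_k$, and $\Pi$ for the projection onto $\mathcal F$.

**Definition 2.2.** Let $\beta,\gamma\in(0,1]$ and $\delta\in(0,1/16]$. The set $X$ is *$(k,\beta,\gamma,\delta)$-clustered* if $\lambda_{k+1}\ge\gamma$ and $X$ has a partition $S_1,\ldots,S_k$ with $\pi(S_i)\ge\beta$ and $\Phi(S_i)\le\delta\gamma/2$ for all $i$.

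Here $1/\delta$ plays the role of the gap parameter $\Upsilon$ of Peng et al. (2017). Note that $k\le1/\beta$.

**Lemma 2.3.** *Let $X$ be $(k,\beta,\gamma,\delta)$-clustered. Let $\Pi_S$ be the projection onto the functions that are constant on each $S_i$, and let $\kappa\triangleq16kn^{12\delta}/\beta$. Then:*

1. *$\lambda_k\le\delta\gamma$ and $\|\Pi-\Pi_S\|\le\sqrt\delta$.*
2. *$\|\mathbf f(x)\|^2\le\kappa$ for all $x\in X$.*
3. *$P^T(x,y)\le2\kappa\,\pi(y)$ for all $x,y\in X$, where $T\triangleq\lceil3\gamma^{-1}\ln n\rceil$.*

### 2.3 Convention & Assumption

Points carry distinct identifiers and may coincide. A reinserted point receives a new identifier. We use real arithmetic, and $\log$ has base 2. The parameters $k,\beta,\gamma,\delta$ and an accuracy $\varepsilon\in(0,1)$ are given in advance. We write
$$\Lambda\triangleq\frac{n^{\sqrt\delta}\log n}{\beta\gamma\varepsilon},$$
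and $\mathrm{poly}(\Lambda)$ means $\Lambda^{O(1)}$ with an absolute exponent. "With high probability" means with probability $1-O(n^{-10})$.

**Assumption 2.4.** The update sequence does not depend on the random choices of the algorithm.

We work in phases. A phase that starts with $n_0$ points lasts $\lfloor n_0/2\rfloor$ updates, after which everything is rebuilt. During the phase, $n$ is the power of two in $[2n_0,4n_0)$. So at most $n$ identifiers occur, and $n/8\le|X|\le n$.

We may assume that $n$ is large and that $\Lambda\le n^{c}$ for a sufficiently small absolute constant $c>0$. Otherwise a query can be answered from scratch in time $O(dn^2+n^3)=d\cdot\mathrm{poly}(\Lambda)$.

## 3 Dynamic Spectral Embedding

This section constructs the oracle for the spectral embedding. Its performance is as follows.

**Theorem 3.1 (Main Result 1).** *Let $X\subset\mathbb R^d$ undergo an oblivious sequence of insertions and deletions. There is a data structure with the following guarantees.*

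- *Initialisation takes expected time $dn^{1+o(1)}\mathrm{poly}(\Lambda)$.*
- *Each insertion or deletion takes expected amortised time $dn^{o(1)}\mathrm{poly}(\Lambda)$.*
- *Given $x\in X$, the query $\mathrm{Embed}(x)$ returns a vector $\hat{\mathbf f}(x)\in\mathbb R^k$ in time $dn^{0.248}\mathrm{poly}(\Lambda)$.*

*At any time when $X$ is $(k,\beta,\gamma,\delta)$-clustered, with high probability there is an orthogonal $k\times k$ matrix $O$ such that*
$$\|\hat{\mathbf f}(x)-O\,\mathbf f(x)\|\le\varepsilon\qquad\text{for all }x\in X.$$

If $\delta=o(1)$ and $\beta\gamma\varepsilon\ge n^{-o(1)}$, then $\Lambda=n^{o(1)}$. Updates then take time $dn^{o(1)}$ and queries take time $O(dn^{1/4})$. If $\delta$ is instead a small constant, both exponents grow by $O(\sqrt\delta)$. The matrix $O$ does not affect distances between embedded points.

### 3.1 Analysis for the Initialisation

The data structure consists of $\mathrm{poly}(\Lambda)$ independent copies of two primitives.

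The first primitive takes one step of the random walk. A *clock map* $h$ gives each identifier $y$ an independent clock $E_y\sim\mathrm{Exp}(1)$, and defines
$$h_Y(x)\triangleq\arg\min_{y\in Y}E_y/K(x,y).$$
Then $h_Y(x)=y$ with probability $K(x,y)/\deg_Y(x)$, and the minimum value is exponential with rate $\deg_Y(x)$. The same clocks serve all sets $Y$, which couples walks taken at different times.

**Lemma 3.2.** *A clock map can be maintained on a changing set $Y$ in expected time $dn^{o(1)}$ per update. For $x\in Y$ and $a\in[1,\infty]$, the operation $\mathrm{Jump}(x,a)$ returns a point of $Y$ in time $d\,c(a)\,n^{o(1)}$. For fixed $Y$ and $x$, with probability at least $1-n^{-40}$ it returns $h_Y(x)$ for every $a$ with $K(x,h_Y(x))\ge1/a$.*

The second primitive, which we call a *sketch*, estimates the volume and samples from the stationary distribution.

**Lemma 3.3.** *For $\eta\in[1/n,1/6]$, a sketch of accuracy $\eta$ can be maintained on a changing set $Y$ in expected time $O(d\eta^{-2}\log^2n)$ per update. For fixed $Y$ with $|Y|\ge n/16$, it gives an estimate in $(1\pm\eta)V(Y)$ with probability at least $1-n^{-40}$. In time $O(\log n)$ it also gives a sample whose law is within total variation distance $3\eta$ of $\pi_Y$.*

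We set
$$L\triangleq\min\{\lceil\delta^{-1/2}\rceil,J\},\qquad t\triangleq2LT+3,\qquad R\triangleq\lceil t\,n^{2/L}\rceil.$$
Then $\kappa$, $t$ and $R$ are $\mathrm{poly}(\Lambda)$. So is $(1-\delta\gamma)^{-t}\le n^{O(\delta L)}\le n^{O(\sqrt\delta)}$. Three further parameters $\Gamma$, $1/\eta$ and $N$, all $\mathrm{poly}(\Lambda)$, are fixed in Lemma 3.7.

Consider every triple $(u,a,\ell)$ in which $u\in[n^{1/3},n/16]$ and $a\in[1,n^4]$ are powers of two, and $\ell$ is an integer with $LT<\ell<t$. For each triple we create $N$ independent *caches*. A cache owns:

- a sketch of accuracy $\eta$;
- *source maps* $h^{i,j}$ and *query maps* $\bar h^{i,j}$, for $i\in[\ell]$ and $j\in[R]$;
- one *final map* $h^*$.

All these maps are independent clock maps. A *word* is a sequence $w$ of independent uniform letters from $[R]$. The *source walk* of $w$ applies $h^{1,w_1},\ldots,h^{\ell-1,w_{\ell-1}}$ and then $h^*$. The *query walk* of $w$ applies $\bar h^{1,w_1},\ldots,\bar h^{\ell,w_\ell}$ and then $h^*$.

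Initialisation inserts all points into all primitives and refreshes every cache as described next.

### 3.2 Analysis for Updates

Each update is passed to all primitives. For each $u$, we also divide the phase into *epochs* of $u$ updates. The *core* consists of the points that have been present throughout the current epoch. A separate *trigger sketch* of accuracy $\eta$ tracks the volume of the core.

The caches with parameter $u$ are *refreshed* at the start of each epoch. They are also refreshed whenever the trigger estimate falls below $1-\eta$ times its value at the last refresh. With $Y$ the current core, a cache is refreshed as follows.

1. Temporarily delete $X\setminus Y$ from its primitives.
2. Sample a *source* $s\in Y$ from its sketch.
3. Draw $W_0\triangleq\lceil u/c(a)\rceil$ words, and run their source walks from $s$, computing every step by $\mathrm{Jump}(\cdot,a)$.
4. Store the words and walks, indexed by last vertex and then by serial number. Reinsert $X\setminus Y$.

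**Lemma 3.4.** *The expected amortised update time is $dn^{o(1)}\mathrm{poly}(\Lambda)$. With high probability, at all times in the phase and for all $u$, the set $Y$ used in the last refresh satisfies*
$$|X\setminus Y|\le u,\qquad V(Y)\le2V,\qquad V(Y)-V(X\cap Y)\le6\eta V.\tag{3.1}$$

*Proof.* The cores are fixed by the update sequence and have at least $n/16$ points. So all trigger estimates are accurate with high probability. The current core is $X\cap Y$, and the trigger rule gives
$$V(X\cap Y)\ge\frac{(1-\eta)^2}{1+\eta}V(Y)\ge(1-3\eta)V(Y).$$
Since $V(X\cap Y)\le V$, this proves (3.1).

The estimates lie between $n/32$ and $2n^2$, so an epoch has $O(\eta^{-1}\log n)$ refreshes. By (2.1), $W_0c(a)\le2u$. Hence refreshing one cache takes expected time $udn^{o(1)}\mathrm{poly}(\Lambda)$. We charge this to the updates of the epoch, or to the phase if the epoch is incomplete. The event of an inaccurate estimate contributes negligibly, as a cache is refreshed at most once per update. ∎

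### 3.3 Analysis for Queries

Random choices for queries are made at the first query after an update and kept until the next update.

A separate sketch gives $\tilde V\in[V/2,V]$. Averaging the minima of $O(\log n)$ separate clock maps and rescaling gives a function $\tilde d$ with $\deg(x)\le\tilde d(x)\le2\deg(x)$ for all $x\in X$. Both statements hold with high probability, and $\tilde d(x)$ is evaluated on demand. From now on we condition on $\tilde V$, $\tilde d$ and the trigger sketches, and assume that they are accurate. The randomness of the caches is independent of all three.

The *class* $\mathrm{cl}(x,y)$ is the least power of two that is at least $\tilde d(x)\tilde d(y)/K(x,y)$. Thus
$$\frac{\mathrm{cl}(x,y)}8\le\frac{\deg(x)\deg(y)}{K(x,y)}\le\mathrm{cl}(x,y).\tag{3.2}$$

**Lemma 3.5.** *For every $y\in X$ and $a\ge1$:*

1. *$\sum_{x:\,\mathrm{cl}(x,y)\le a}K(x,y)\le\sqrt a$.*
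2. *$\pi(\{x:\mathrm{cl}(x,y)\le a\})\le a/V$.*
3. *$K(x,y)\ge1/a$ whenever $\mathrm{cl}(x,y)\le a$.*
4. *A step of the stationary walk has class at least $a$ with probability at most $8V/a$.*

*Proof.* The eigenvalues of $P$ lie in $[0,1]$, so $P^2(y,y)\le P(y,y)$. This says that $\sum_xK(x,y)^2/\deg(x)\le1$. By (3.2), the sum in the first statement is therefore at most
$$\sum_x\frac{a\,K(x,y)^2}{\deg(x)\deg(y)}\le\frac a{\deg(y)}.$$
It is also at most $\deg(y)$, and hence at most $\sqrt a$.

For the second statement, sum $\deg(x)\le aK(x,y)/\deg(y)$ over the relevant $x$. The third holds because degrees are at least one. For the fourth, sum $K(x,y)\le8\deg(x)\deg(y)/a$ over the relevant pairs. ∎

Let $P_{\le a}$ and $P_{=a}$ be obtained from $P$ by keeping only the entries of class at most $a$ and exactly $a$, respectively. They are self-adjoint and entrywise between $0$ and $P$, so their norms are at most one. The next lemma shows that every direction of $\mathcal F$ is visible at a single class.

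**Lemma 3.6.** *Let $X$ be $(k,\beta,\gamma,\delta)$-clustered, and let $\sigma\triangleq(1-\delta\gamma)^t/(2t(4J+1))$. For every unit $f\in\mathcal F$ there are a power of two $a\in[1,n^4]$, a value $b\in\{a/2,a\}$ and an integer $\ell$ with $LT<\ell<t$, such that*
$$\|P_{=a}P_{\le b}^{\ell}f\|\ge\sigma.$$

*Proof.* By Lemma 2.3, $\langle f,P^tf\rangle\ge(1-\delta\gamma)^t$ and $|f|\le\sqrt\kappa$. By Lemma 3.5(4), replacing $P$ with $P_{\le n^4}$ changes this inner product by at most $8\kappa tn^{-2}\le(1-\delta\gamma)^t/2$. Since $P_{\le1/2}=0$, telescoping gives
$$\langle f,P_{\le n^4}^tf\rangle=\sum_a\sum_{i=0}^{t-1}\big\langle P_{\le a}^{i}f,\;P_{=a}P_{\le a/2}^{t-1-i}f\big\rangle .$$
One of these $t(4J+1)$ terms is at least $\sigma$. In that term, one of the exponents $i$ and $t-1-i$ is at least $LT+1$. Move $P_{=a}$ to that side and apply the Cauchy–Schwarz inequality. ∎

We now turn the caches into functions on $X$. For a power of two $a\in[1,n^4]$, let $u$ be the largest power of two not exceeding $\eta\tilde V/\sqrt a$. Call $a$ *admissible* if $n^{1/3}\le u\le n/16$. For admissible $a$, set
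$$M\triangleq\max\{1,\tilde V/a\},\qquad W\triangleq\min\{W_0,\lceil M\rceil\},\qquad Q\triangleq\lceil M/W\rceil.$$
Then $W,Q\le2M$ and $M\le WQ\le3M$. Moreover, by (2.1),
$$Q\le1+\frac{4c(a)}{\eta\sqrt a}=O(n^{1/20}/\eta).\tag{3.3}$$

Fix a cache with parameters $(u,a,\ell)$, a value $b\in\{a/2,a\}$, and $Q$ fresh words. Call a walk *good* if:

- its vertices lie in $X$, and every step agrees with its clock map evaluated on the current set $X$;
- its last step has class exactly $a$, and all its other steps have class at most $b$.

The *probe* $g:X\to[0,\Gamma]$ of this cache and this $b$ is evaluated at $x$ as follows.

1. Run the $Q$ query walks from $x$ in $X$, and keep the good ones.
2. A *match* is a pair of a kept walk and one of the first $W$ stored walks that have the same last vertex. If there are more than $\Gamma$ matches, return $0$.
3. Otherwise return the number of matches whose stored walk is good.

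Steps 1 and 3 use $\mathrm{Jump}(\cdot,\infty)$, which with high probability is correct for all maps and all points of $X$. By (2.1) and (3.3), one evaluation takes time
$$dn^{16/81+1/20+o(1)}\mathrm{poly}(\Lambda)\le dn^{0.248}\mathrm{poly}(\Lambda).\tag{3.4}$$

Let $g_1,\ldots,g_m$ be all the probes, so that $m=\mathrm{poly}(\Lambda)$. The main step of the analysis is the following lemma, proved in Appendix B.2.

**Lemma 3.7.** *One can choose $\Gamma,1/\eta,N=\mathrm{poly}(\Lambda)$, independently of the data, so that the following holds. If $X$ is $(k,\beta,\gamma,\delta)$-clustered, then with high probability*
$$\sum_{i=1}^m\langle g_i,f\rangle^2\ge1/\mathrm{poly}(\Lambda)\qquad\text{for every unit }f\in\mathcal F.$$

*Proof of Theorem 3.1.* The initialisation and update times follow from Lemmas 3.2–3.4. For the queries, define $B\in\mathbb R^{m\times k}$ by $B_{ij}\triangleq(1-\lambda_j)^T\langle g_i,f_j\rangle$. By Lemma 3.7, its $k$ singular values lie between $1/\mathrm{poly}(\Lambda)$ and $\Gamma\sqrt m$. Since $\sum_jf_j(x)^2=1/\pi(x)\le n^2$, we have
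$$\big|(P^Tg_i)(x)-(B\mathbf f(x))_i\big|\le(1-\gamma)^T\,\Gamma n\le\Gamma n^{-2}.$$

Let $\varepsilon'\triangleq\Lambda^{-C}$ for a large constant $C$. We maintain $\mathrm{poly}(\Lambda)$ further independent sequences of $T$ clock maps. From any $x$, they give independent $T$-step random walks. Let $\Psi(x)\in\mathbb R^m$ be the average of $(g_1,\ldots,g_m)$ over their endpoints. By Hoeffding's inequality and a union bound, with high probability
$$\|\Psi(x)-B\mathbf f(x)\|\le\varepsilon'\qquad\text{for all }x\in X.$$

Next take one sample $z$ from each of $\mathrm{poly}(\Lambda)$ further sketches of accuracy $\varepsilon'$, and let $\Sigma$ be the average of $\Psi(z)\Psi(z)^\top$. Since $\mathbb E_\pi[\mathbf f\mathbf f^\top]=I$, with high probability $\|\Sigma-BB^\top\|\le\varepsilon'\Lambda^{O(1)}$. Here and in the next paragraph, the exponent does not depend on $C$.

Let $(\theta_j,v_j)$ be the top $k$ eigenpairs of $\Sigma$, and let $H$ be the matrix with rows $\theta_j^{-1/2}v_j^\top$. Weyl's inequality gives $\|H\|\le\Lambda^{O(1)}$. As $H\Sigma H^\top=I$, we get $\|(HB)(HB)^\top-I\|\le\varepsilon'\Lambda^{O(1)}$. By the polar decomposition, $HB$ is within $\varepsilon'\Lambda^{O(1)}$ of an orthogonal matrix $O$. We return $\hat{\mathbf f}(x)\triangleq H\Psi(x)$. For $C$ large enough,
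$$\|\hat{\mathbf f}(x)-O\mathbf f(x)\|\le\|H\|\varepsilon'+\|HB-O\|\sqrt\kappa\le\varepsilon.$$

A query, including the computation of $H$, needs $\mathrm{poly}(\Lambda)$ jumps and probe evaluations. Its running time follows from (3.4). ∎

## 4 Dynamic Spectral Clustering

We now round the embedding to cluster labels. Both results of this section are proved in Appendix C.

**Theorem 4.1 (Main Result 2).** *Let $\varepsilon=1/20$ and $\delta\le\beta/(3200k)$. Under an oblivious sequence of insertions and deletions, and within the time bounds of Theorem 3.1, one can support a query $\mathrm{Label}(x)\in[k]$. At any time when $X$ is $(k,\beta,\gamma,\delta)$-clustered with partition $S_1,\ldots,S_k$, with high probability the label classes can be numbered $\hat S_1,\ldots,\hat S_k$ so that*
$$\sum_{i=1}^k\pi(\hat S_i\,\triangle\,S_i)\le800\,k\delta.$$

The error has the order $k/\Upsilon$ known for static spectral clustering with balanced clusters (Macgregor & Sun, 2022). For constant $k$ and $\beta$ and for $\gamma\ge n^{-o(1)}$, the update time is $dn^{o(1)}$ whenever this error bound tends to zero.

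The next result shows that this update time is impossible if the labels are stored explicitly.

**Proposition 4.2.** *Let $k=2$, $\beta=1/3$ and $\delta=1/\log^2n$. For some $\gamma=\Omega(1/\log^2n)$, there are arbitrarily long oblivious update sequences on $\Theta(n)$ points in dimension $O(\log^3n)$ with the following property. Any labelling that meets the error bound of Theorem 4.1 whenever $X$ is $(k,\beta,\gamma,\delta)$-clustered changes $\Omega(\sqrt n/\log n)$ labels per update on average.*

## 5 Conclusion

For well-clustered data with balanced clusters, the spectral embedding and the clusters of the Gaussian similarity graph can be kept available for queries, under insertions and deletions, in subpolynomial amortised update time. It remains open whether the same update time is possible for polynomially small clusters, against an adaptive adversary, or in the worst case.

## A Omitted Detail from Section 2

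### A.1 Proof of Lemma 2.1

For $j=J+1$, let all the sets be the same singleton. For $j\le J$, put
$$\xi=j/J,\qquad\alpha_1=1-3\xi/8,\qquad\alpha_0=3\xi^2/8,\qquad\varphi(s)=(\alpha_1s-\alpha_0)_+^2/s,$$
with $\varphi(0)=0$. Where $\varphi$ is positive, its derivative is $\alpha_1^2-\alpha_0^2/s^2\in[0,1]$. So $\varphi$ is nondecreasing and 1-Lipschitz. Direct calculation gives $\varphi(\xi)=r(\xi)$ and $r(\xi)+4\alpha_0\alpha_1=\xi$. Also,
$$\varphi(1)-(1-\xi)=\tfrac{\xi}{64}\big(9\xi^3+18\xi^2-39\xi+16\big)\ge\tfrac\xi{64}\big(18\xi^2-27\xi+\tfrac{32}3\big)\ge0 .$$
The first inequality uses the tangent bound $9\xi^3\ge12\xi-16/3$, and the last quadratic has negative discriminant. By the Lipschitz property,
$$\varphi(s)\ge(s-\xi)_+\qquad\text{for }s\in[0,1].\tag{A.1}$$

*Mapping to the sphere.* Let $\omega=(\ln n)^{1/4}$. Fix $x,y$ and write $K(x,y)=n^{-s}$. Let $\psi$ be the normalised vector of $O(\omega^4\log n)$ cosine–sine pairs of random Fourier features for the kernel $\exp(-\|x-y\|^2/(\omega\ln n))$ (Rahimi & Recht, 2007). Its values are unit vectors. By Hoeffding's inequality, $\varrho\triangleq\langle\psi(x),\psi(y)\rangle$ is within $\omega^{-2}$ of $e^{-s/\omega}$ with probability at least $1-n^{-2}$. Write $\varrho=1-s'/\omega$. On this event,
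$$\min\{s,1\}-O(1/\omega)\le s'\le s+1/\omega.$$

*One filter.* Let $m_0=\lceil\sqrt{\ln n}\rceil$ and $\nu=(\ln n)/m_0$. Set $\tau=2\alpha_1\sqrt{\nu\omega}$ and $\tau'=\tau-2\alpha_0\sqrt{\nu/\omega}$. A standard Gaussian vector $G$ *selects* $x$ if $\langle G,\psi(x)\rangle\in[\tau,\tau+1/\tau]$. It *holds* $y$ if $\langle G,\psi(y)\rangle\ge\tau'$. It selects with probability $p=\Theta(e^{-\tau^2/2}/\tau)$, and holds with probability $O(p\,e^{4\alpha_0\alpha_1\nu})$.

Condition on $\psi$ and on $G$ selecting $x$. Then $G$ holds $y$ exactly when an independent centred normal variable of variance $1-\varrho^2=\frac{2s'}\omega\big(1-\frac{s'}{2\omega}\big)$ is at least
$$2\sqrt{\nu/\omega}\,(\alpha_1s'-\alpha_0-\varrho e'),\qquad\text{where }e'\in[0,1/\nu].$$
Let $q$ be the probability of this event. The standard Gaussian tail bounds give
$$q\le e^{-\nu\varphi(s')+2}\quad\text{always},\qquad q\ge e^{-\nu\varphi(s')-O(\nu/\omega+\log\nu)}\quad\text{if }s'\le2.\tag{A.2}$$
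The first bound uses $(z-1/\nu)_+^2\ge z^2-2z/\nu$ with $z=(\alpha_1s'-\alpha_0)_+\le s'$.

*The product.* Take $m_0$ independent groups of $m_1=\lceil e^{\nu r(\xi)}/p\rceil=\exp(O(\log^{3/4}n))$ Gaussian vectors. Let $\mathcal Q(x)$ be the set of tuples, with one vector from each group, whose members all select $x$. Let $\mathcal U(y)$ be the set of tuples whose members all hold $y$. These are Cartesian products, so they can be listed in the stated time. Their expected sizes are at most $e^{O(m_0)}n^{r(\xi)}$ and $e^{O(m_0)}n^{\xi}$, which proves the first statement.

If $s\le\xi$, then (A.2) gives $m_1pq\ge e^{-o(\nu)}$. Each group then contains a vector that selects $x$ and holds $y$ with probability at least $\min\{1,m_1pq\}/2\ge e^{-o(\nu)}$. Multiplying over the groups proves the second statement.

Finally, by (A.1) and (A.2), the expected size of the intersection is
$$(m_1pq)^{m_0}\le c_j\,n^{-(\min\{s,1\}-\xi)_++o(1)}.$$
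The event that $\psi$ is inaccurate adds at most $c_jn^{-2+o(1)}$. This proves the third statement. ∎

### A.2 Proof of Lemma 2.3

Write
$$\mathcal E(f,g)=\langle f,(I-P)g\rangle=\tfrac12\sum_{x,y}\pi(x)P(x,y)(f(x)-f(y))(g(x)-g(y)).$$

*First statement.* If $g$ takes the value $z_i$ on $S_i$, then $\mathcal E(g,g)\le2\sum_iz_i^2\pi(S_i)\Phi(S_i)\le\delta\gamma\|g\|^2$. Hence $\lambda_k\le\delta\gamma$. Since $\mathcal E(g,g)\ge\gamma\|(I-\Pi)g\|^2$, we also get $\|(I-\Pi)\Pi_S\|\le\sqrt\delta$. The two projections have equal rank, so $\|\Pi-\Pi_S\|\le\sqrt\delta$.

*Second statement.* Suppose that the support of $g$ has measure at most $\beta/16$. The Cauchy–Schwarz inequality on each $S_i$ gives $\|\Pi_Sg\|\le\|g\|/4$. So $\|\Pi g\|\le\|g\|/2$, and $\mathcal E(g,g)\ge\frac34\gamma\|g\|^2$.

Let $f=\pm f_i$ with $i\le k$, let $\theta\ge4/\sqrt\beta$, and take $g=(f-\theta)_+$. Its support has measure at most $\beta/16$ by Markov's inequality. Therefore
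$$\tfrac34\gamma\|g\|^2\le\mathcal E(g,g)\le\mathcal E(f,g)=\lambda_i\langle f,g\rangle\le\delta\gamma\Big(\|g\|^2+\theta\|g\|\sqrt{\pi(f>\theta)}\Big).$$
It follows that $\|g\|\le2\delta\theta\sqrt{\pi(f>\theta)}$, and so $\pi(f>(1+4\delta)\theta)\le\pi(f>\theta)/4$. After $J$ iterations the measure is below $n^{-2}\le\min_x\pi(x)$, and hence zero. Thus $|f_i|\le4\beta^{-1/2}(1+4\delta)^J\le4\beta^{-1/2}n^{6\delta}$.

*Third statement.* We have $P^T(x,y)/\pi(y)=\sum_i(1-\lambda_i)^Tf_i(x)f_i(y)$. The first $k$ terms contribute at most $\kappa$. The others contribute at most $(1-\gamma)^T/\sqrt{\pi(x)\pi(y)}\le1$. ∎

## B Omitted Detail from Section 3

Section B.1 analyses the two primitives, and Section B.2 proves Lemma 3.7. Let $\zeta\triangleq100\ln n$.

### B.1 Analysis of the Primitives

*Proof of Lemma 3.2.* For each level $j\in[J+1]$ we use $\lceil2\vartheta\zeta\rceil$ independent pairs $(\mathcal Q,\mathcal U)$ from Lemma 2.1. If $E_y\le2^{1-j}\zeta$, we store $y$ in the buckets named by $\mathcal U(y)$, for each pair. Buckets are search trees ordered by clock. By Lemma 2.1(1), an update takes expected time $dn^{o(1)}$.

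$\mathrm{Jump}(x,a)$ considers every pair of every level $j\le1+\log a$, with a budget of $100\zeta\vartheta^2c_j$. It skips the pair if $|\mathcal Q(x)|$ exceeds the budget. Otherwise it merges the buckets named by $\mathcal Q(x)$ with a heap, and reads entries in increasing order of clock until the budget is used. Among $x$ and all points read, it returns the one minimising $E_y/K(x,y)$. This takes the stated time.

Let $\theta_j=2^{1-j}\zeta/\deg_Y(x)$. The sum
$$\sum_{y\in Y:\,E_y\le\theta_j}\min\{1,2^j(K(x,y)+1/n)\}$$
has independent terms in $[0,1]$ and mean at most $4\zeta$, since $\deg_Y(x)\ge1$. With probability $1-O(n^{-100})$, it is at most $24\zeta$ for all $j$, and $\min_yE_y/K(x,y)\le\zeta/\deg_Y(x)$. Fix such clocks.

Let $y=h_Y(x)$. Choose $j$ with $2^{-j}<K(x,y)\le2^{1-j}$, or $j=J+1$ if $K(x,y)\le1/n$. This level is considered whenever $K(x,y)\ge1/a$. We have $E_y\le\theta_j$, so $y$ is stored at level $j$.

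For each pair of this level, $y$ lies in one of the buckets of $x$ with probability at least $1/\vartheta$. By Markov's inequality, the probability that either $|\mathcal Q(x)|$ or the number of entries in these buckets with clock at most $\theta_j$ exceeds the budget is at most $1/(2\vartheta)$. So each pair finds $y$ with probability at least $1/(2\vartheta)$, and all pairs fail with probability at most $e^{-\zeta}$. ∎

*Proof of Lemma 3.3.* At the start of the phase, select each ordered pair of identifiers, including the diagonal pairs, independently with probability $p=\min\{1,C\log n/(\eta^2n)\}$, for a large constant $C$. Keep the selected pairs inside $Y$ in a search tree, with weights $K(x,y)$. An identifier belongs to $O(pn)$ selected pairs in expectation, which gives the update time.

The estimate is the total weight divided by $p$. Since $V(Y)\ge n/16$, its accuracy follows from the Chernoff bound.

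The sample is the first point of a pair drawn in proportion to its weight, or any point of $Y$ if there is no pair. Given that $(x,y)$ is selected, the total weight is at most $(1+2\eta)pV(Y)$ with probability at least $1-n^{-40}$. So $(x,y)$ is drawn with probability at least $(1-3\eta)K(x,y)/V(Y)$, which proves the claim. ∎

### B.2 Proof of Lemma 3.7

Fix a unit $f\in\mathcal F$ and take $a,b,\ell$ from Lemma 3.6. Write $\bar f\triangleq P_{\le b}^\ell f$, so that $|f|,|\bar f|\le\sqrt\kappa$. We show that one probe with these parameters correlates with $f$ in expectation, and then use independent copies.

**Step 1: the class $a$ is admissible.** Let $p_a$ be the probability that a stationary step has class $a$. Then $\sigma^2\le\|P_{=a}\bar f\|^2\le\kappa p_a$. By Lemma 3.5, $p_a\le\min\{n\sqrt a/V,\,8V/a\}$. Together with $V\ge n/8$, this gives
$$\frac\sigma8\sqrt{\frac n\kappa}\le\frac V{\sqrt a}\le\frac{\kappa n}{\sigma^2}.$$
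By definition, $\eta V/(4\sqrt a)\le u\le\eta V/\sqrt a$. We will take $\eta\le\sigma^2/(16\kappa)$, so $u\le n/16$. Also $u\ge\sqrt n/\mathrm{poly}(\Lambda)\ge n^{1/3}$.

Fix one cache with parameters $(u,a,\ell)$. A walk is *ideal* if all its steps evaluate their clock maps exactly on $X$. Let $Z(s,x)$ be the number of pairs consisting of a good ideal source walk from $s$, among the first $W$ words, and a good query walk from $x$, that have the same last vertex. Define
$$C_y\triangleq\{v\in X: h^*_X(v)=y,\ \mathrm{cl}(v,y)=a\}.$$
These sets are disjoint, and $\pi(C_y)\le1/M$ by Lemma 3.5(2). The query maps and words are independent of the rest of the cache, which gives the following fact.

> (∗) Condition on the source, the source maps, the stored words and $h^*$. If $x\sim\pi$, then a given query walk is good and ends at a given point with probability at most $1/M$.

In particular, for $x\sim\pi$, both $Z(s,x)$ and the number of matches have expectation at most $WQ/M\le3$.

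**Step 2: the ideal count correlates with $f$.** For $v,s\in X$, let
$$\chi(v,s)\triangleq K(v,s)\,\mathbf 1[\mathrm{cl}(v,s)\le b]/V.$$
Its marginals are at most $\pi$. Define
$$I_0\triangleq\sum_{v,s\in X}\chi(v,s)f(v)\;\mathbb E\langle Z(s,\cdot),f\rangle .$$
Given $h^*$, the source and query walks are independent. The pair $(v,s)$ supplies the one step by which source walks are shorter. So reversibility gives
$$I_0=WQ\sum_y\mathbb E[U_y^2],\qquad U_y\triangleq\sum_{z\in C_y}\pi(z)\bar f(z),\qquad\mathbb E[U_y]=\pi(y)(P_{=a}\bar f)(y).$$

Except with probability $n^{-99}$, the minimum defining $h^*_X(z)$ is at most $\zeta/\deg(z)$ for every $z$. In that case, (3.2) shows that $C_y\neq\emptyset$ forces the clock of $y$ to be at most $8\zeta\deg(y)/a$. As $a\le n^4$, we get $\mathbb P[C_y\ne\emptyset]\le9\zeta\deg(y)/a$. The Cauchy–Schwarz inequality gives $\mathbb E[U_y^2]\ge\mathbb E[U_y]^2/\mathbb P[C_y\neq\emptyset]$. Since $WQ\ge V/(2a)$,
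$$I_0\ge\frac V{2a}\cdot\frac a{9\zeta V}\,\|P_{=a}\bar f\|^2\ge\frac{\sigma^2}{18\zeta}.\tag{B.1}$$

**Step 3: two walks are nearly independent.** We first show that, for a single clock map $h$ and $z\ne z'$,
$$\mathbb P[h_X(v)=z,\ h_X(v')=z']\le2P(v,z)P(v',z').\tag{B.2}$$
Substitute $E_z=\theta P(v,z)$ and $E_{z'}=\theta'P(v',z')$. The event requires $E_y\ge\max\{\theta P(v,y),\theta'P(v',y)\}$ for all $y$, and these maxima sum to at least $\max\{\theta,\theta'\}$. So its probability is at most $P(v,z)P(v',z')\int_0^\infty\!\int_0^\infty e^{-\max\{\theta,\theta'\}}\,d\theta\,d\theta'$. The integral equals 2.

Fix $s\in X$ and choose two of the $W$ ideal source walks from $s$, uniformly with replacement. Let $\mu$ be the joint law of their positions just before the final map, restricted to the event that all their steps so far have class at most $b$. With $D\triangleq30\kappa^2t$, we claim that
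$$\mu\le D\,\pi\otimes\pi+\mu_0,\quad\text{where }\mu_0\ge0\text{ has first marginal at most }(D/W)\,\pi.\tag{B.3}$$

Divide the first $LT$ steps into $L$ windows of length $T$. Call a window *clean* if the two words differ at all its positions. The two chosen indices coincide with probability $1/W$. Otherwise, no window is clean with probability at most $(T/R)^L\le n^{-2}\le1/M$. Both events are independent of the maps. By Lemma 2.3(3), they contribute at most $2\kappa(1/W+1/M)\pi$ to the first marginal. We put them into $\mu_0$.

Now condition on which window is the first clean one. Later letters remain independent and uniform. Within this window the walks use different maps, so at its end their joint law is at most $4\kappa^2\,\pi\otimes\pi$. Say that the walks *merge* at a later step if they use the same letter and move to the same point. The letters agree with probability $1/R$. By (B.2) and induction, the joint law of walks that have not yet merged is always at most
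$$4\kappa^2(1+1/R)^t\,\pi\otimes\pi\le12\kappa^2\,\pi\otimes\pi.$$

For a merge at $z$ to count towards $\mu$, the second walk must come from a point $v'$ with $\mathrm{cl}(v',z)\le a$. By Lemma 3.5(2), the first merge therefore happens at a given step and a given point $z$ with probability at most $12\kappa^2\pi(z)/M$. Later steps use fresh maps and preserve this bound on the law of the first walk. We put all merged pairs into $\mu_0$. Summing over at most $t$ steps and using $1/M\le2/W$ proves (B.3).

The same argument applies to the query walks from any $x$. It gives a law $\mu'\le D\,\pi\otimes\pi+\mu_0'$, with $Q$ in place of $W$. Now
$$\mathbb E[Z(s,x)^2\mid h^*]=(WQ)^2\sum_{y,y'}\mu(C_y\times C_{y'})\,\mu'(C_y\times C_{y'}).$$
We expand the sum using (B.3), the disjointness of the sets $C_y$, and $\pi(C_y)\le1/M$.

- The two product measures contribute at most $D^2(\sum_y\pi(C_y)^2)^2\le D^2/M^2$.
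- Each mixed term is at most $D/M^2$ times the mass of $\mu_0$ or $\mu_0'$, and so at most $D^2/M^2$.
- The two remainders contribute at most $\frac D{WM}\cdot\frac DQ\le D^2/M^2$.

Since $WQ\le3M$, we conclude that
$$\mathbb E[Z(s,x)^2]\le36D^2\qquad\text{for all }s,x\in X.\tag{B.4}$$

**Step 4: the stored walks lose little.** Let $Y$ be the set used in the last refresh. For $s\in Y$, let $g^{s}$ be the probe obtained when the source is $s$. A good stored walk equals the ideal walk of its word. Hence $0\le g^s\le Z(s,\cdot)$ for $s\in X\cap Y$. Define
$$I_1\triangleq\sum_{v,s\in X\cap Y}\chi(v,s)f(v)\;\mathbb E\langle g^s,f\rangle .$$
Then $|I_0-I_1|$ is at most $\kappa$ times the expected number of pairs counted in $I_0$ but not in $I_1$, where $(v,s)$ is weighted by $\chi$ and $x\sim\pi$. Such pairs arise in three ways.

*(i) One of $v,s$ lies in $X\setminus Y$.* By Lemma 3.5(1) and (3.1), this has $\chi$-mass at most $2u\sqrt a/V\le2\eta$. By (∗), it accounts for at most $6\eta$ pairs.

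*(ii) An ideal source walk is good but differs from the stored walk.* Consider the first step at which they differ. It starts at some $z\in X\cap Y$, uses some map $h$, and satisfies $\mathrm{cl}(z,h_X(z))\le a$. At each step, the position of the ideal walk has law at most $\pi$ and is independent of the map used. For a given step there are three cases.

- If $h_X(z)\notin Y$, the walk enters $X\setminus Y$ along an edge of class at most $a$. This has probability at most $u\sqrt a/V\le\eta$.
- If $h_X(z)\in Y$ and $h_Y(z)\ne h_X(z)$, then $h_{X\cup Y}(z)\in Y\setminus X$. By (3.1), this has probability at most
$$\sum_{z\in X\cap Y}\pi(z)\sum_{y\in Y\setminus X}\frac{K(z,y)}{\deg(z)}\le\frac{V(Y)-V(X\cap Y)}V\le6\eta.$$
- If $h_Y(z)=h_X(z)$, then $\mathrm{Jump}(z,a)$ failed although $K(z,h_Y(z))\ge1/a$. This has probability at most $n^{-40}\le\eta$.

So each walk is lost with probability at most $8t\eta$. By (∗), this accounts for at most $24t\eta$ pairs.

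*(iii) There are more than $\Gamma$ matches.* By (∗), this has probability at most $3/\Gamma$. By (B.4) and the Cauchy–Schwarz inequality, it accounts for at most $6D\sqrt{3/\Gamma}$ pairs.

Altogether,
$$|I_0-I_1|\le\kappa\big(30t\eta+11D/\sqrt\Gamma\big).\tag{B.5}$$

Let $g$ be the actual probe. Its source is independent of the maps and words, and has law within $3\eta$ of $\pi_Y$. We have $\sum_{v\in X\cap Y}\chi(v,s)\le\deg_Y(s)/V\le2\pi_Y(s)$ and $|\langle g^s,f\rangle|\le\Gamma$. Therefore
$$|I_1|\le2\sqrt\kappa\,\big(\mathbb E|\langle g,f\rangle|+3\eta\Gamma\big).\tag{B.6}$$

Choose
$$\Gamma\triangleq\left\lceil\Big(\frac{800\,\zeta\kappa D}{\sigma^2}\Big)^2\right\rceil,\qquad\eta\triangleq\frac{\sigma^2}{2200\,\zeta\kappa t\,\Gamma}.$$
Then (B.1) and (B.5) give $I_1\ge\sigma^2/(36\zeta)$, and (B.6) gives
$$\mathbb E|\langle g,f\rangle|\ge\sigma_1\triangleq\frac{\sigma^2}{100\,\zeta\sqrt\kappa}.$$

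**Step 5: all directions at once.** For a probe $g$, let $\mathbf z_g\triangleq(\langle g,f_i\rangle)_{i\le k}$, so that $\|\mathbf z_g\|\le\Gamma$. There are at most $2t(4J+1)$ types $(a,b,\ell)$, and each has $N$ independent, identically distributed probes. Steps 1–4 apply to every unit $f\in\mathcal F$. So the sum of $\mathbb E[\mathbf z_g\mathbf z_g^\top]$ over the types is at least $\sigma_1^2I$.

Apply Hoeffding's inequality to each entry of each type. For a suitable $N=\mathrm{poly}(\Lambda)$, with high probability the sum of the empirical averages is within $\sigma_1^2/2$ of this matrix in operator norm. Then $\sum_i\langle g_i,f\rangle^2\ge N\sigma_1^2/2$ for every unit $f\in\mathcal F$. ∎

## C Omitted Detail from Section 4

### C.1 Proof of Theorem 4.1

Let $\mathbf p_i$ be the $\pi$-mean of $\mathbf f$ on $S_i$. For $i\neq j$, the vector $\mathbf p_i-\mathbf p_j$ lists the coordinates of $\Pi g$, where $g=\mathbf 1_{S_i}/\pi(S_i)-\mathbf 1_{S_j}/\pi(S_j)$. As $\|g\|^2\ge4$, Lemma 2.3(1) gives $\|\mathbf p_i-\mathbf p_j\|^2\ge4(1-\delta)>3$. The same lemma gives
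$$\sum_i\sum_{x\in S_i}\pi(x)\|\mathbf f(x)-\mathbf p_i\|^2=\sum_{j\le k}\|(I-\Pi_S)f_j\|^2\le k\delta .$$

Call $x\in S_i$ *central* if $\|\mathbf f(x)-\mathbf p_i\|\le1/20$. The other points have measure at most $400k\delta\le\beta/8$. By Theorem 3.1, every central $x\in S_i$ satisfies $\|\hat{\mathbf f}(x)-O\mathbf p_i\|\le1/10$.

Take one sample from each of $O(\beta^{-2}\log n)$ further sketches of accuracy $\beta/100$, and embed the samples. With high probability, the central points of each cluster make up more than a $3\beta/4$ fraction of the samples, and the non-central points make up less than a $\beta/4$ fraction.

Call a sample *popular* if at least a $\beta/2$ fraction of the samples lie within distance $1/5$ of it in the embedding. Every central sample is popular. Every popular sample is within $1/5$ of a central sample, and so within $3/10$ of some $O\mathbf p_i$. Popular samples near the same centre are thus at most $3/5$ apart, and those near different centres are more than $\sqrt3-3/5>1$ apart.

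Choose a maximal set of popular samples with pairwise distances above 1. It contains exactly one representative for each cluster. $\mathrm{Label}(x)$ returns the index of the representative nearest to $\hat{\mathbf f}(x)$. A central point is within $2/5$ of its own representative and more than $\sqrt3-2/5$ from the others, so it is labelled correctly. Each remaining point lies in at most two of the symmetric differences, which proves the bound. A query makes $\mathrm{poly}(\Lambda)$ calls to $\mathrm{Embed}$. ∎

### C.2 Proof of Proposition 4.2

Let $m=\Theta(n)$ be a perfect square, and let $s=\lceil\log m\rceil$. Normalised random sign vectors in dimension $O(\log^3m)$ give $4m$ unit vectors $e_i$ with $|\langle e_i,e_j\rangle|\le1/\ln m$ for $i\neq j$. Split them into four groups of size $m$, one for each corner $p$ of the square $[0,s]^2$. For $e_i$ in the group of $p$, create the *leaf* $(\sqrt{(\ln m)/2}\;e_i,\ p)$.

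In the *vertical configuration*, add $\sqrt m$ copies of $(0,p)$ for every integer point $p$ on the two vertical sides of the square. We call each such set of copies a *site*. Define the *horizontal configuration* in the same way.

Consider either configuration. Two leaves of one group have kernel value $\Theta(1/m)$. A leaf and a copy at its corner have kernel value $m^{-1/2}$. So leaves have degree $\Theta(1)$ and copies have degree $\Theta(\sqrt m)$. Each *block*, meaning a group or a site, has total degree $\Theta(m)$. Let $S_1,S_2$ be the points over the two occupied sides. Each has measure $1/2\pm o(1)$ and conductance at most $n^2e^{-s^2}=n^{-\omega(1)}$.

The blocks of a side form a path of length $O(s)$, with a group at each end. Points $x,y$ in consecutive blocks satisfy $K(x,y)=\Omega(\deg(x)\deg(y)/m)$. Fix a function $g$. Join two independent degree-weighted points of a side by a chain of $O(s)$ independent degree-weighted points in consecutive blocks, passing through a neighbouring block if both lie in the same one. The Cauchy–Schwarz inequality along the chain bounds the variance of $g$ on that side by
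$$O(s/m)\sum_{x,y}K(x,y)(g(x)-g(y))^2.$$
Since $V=\Theta(sm)$, every $g$ with mean zero on both sides satisfies $\|g\|^2\le O(s^2)\,\mathcal E(g,g)$. Hence $\lambda_3=\Omega(1/s^2)$, and both configurations are $(2,1/3,\gamma,\delta)$-clustered.

The error bound allows mislabelled points of total degree $O(\delta sm)=o(m)$, so only $o(m)$ leaves are mislabelled. One configuration separates the left groups from the right ones, and the other separates the top groups from the bottom ones. Whatever names the labels take, $(2-o(1))m$ leaves change label between them. Switching configuration takes $O(s\sqrt m)$ updates, and alternating between the two proves the claim. ∎
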